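# Downsampled Convolutional Networks with Fixed Biases: A Short Proof of Zhou's Representation Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

A theorem of D.-X. Zhou states that, on a bounded set, every fully-connected ReLU network is reproduced by a single-channel deep convolutional network with downsampling and at most eight times as many free parameters. We give a short proof in which the biases between downsamplings need not be constructed: they all equal $-1$. Their work is done by the scalars left undetermined when a polynomial is factored. The only outside result used is the fundamental theorem of algebra. The proof lowers the factor eight to two, which is best possible when all filter coefficients are counted. We also make explicit a convention on widths without which the original statement fails, and we prove what remains true without it.

*Keywords:* convolutional neural networks, fully-connected networks, downsampling, fixed biases, polynomial factorization

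## 1 Introduction and Fixed Biases

Convolutional networks share a few weights among many neurons, and it is natural to ask how much expressive power this costs. For **deep convolutional neural networks** (DCNNs) with one channel, Zhou [9, Theorem 2] showed that with downsampling the cost is at most a constant factor in the number of parameters. His theorem is used to transfer approximation rates from fully-connected nets to DCNNs; see [6] for a recent instance. The purpose of this paper is to give it a simpler proof.

Let $\sigma(t)=\max\{t,0\}$ act entrywise on vectors. A fully-connected net of widths $n_0=d,n_1,\dots,n_\ell$ is given by $H^{(0)}(x)=x$ and

$$H^{(k)}(x)=\sigma\big(F^{(k)}H^{(k-1)}(x)-\hat b^{(k)}\big),\qquad k=1,\dots,\ell, \tag{1.1}$$

where $F^{(k)}\in\mathbb R^{n_k\times n_{k-1}}$ and $\hat b^{(k)}\in\mathbb R^{n_k}$. It has $\sum_k(n_kn_{k-1}+n_k)$ free parameters.

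We identify a vector $v\in\mathbb R^D$ with the polynomial $\sum_{i=1}^D v_iz^i$. A **filter mask** of length $s$ is a real polynomial $w=\sum_{i=0}^s w_iz^i$. The product $wv\in\mathbb R^{D+s}$ has entries $\sum_r w_{i-r}v_r$, so it is the convolution written in [9] as $T^wv$ with a Toeplitz matrix $T^w$. In particular,

$$\|wv\|_\infty\le\|w\|_1\|v\|_\infty, \tag{1.2}$$

where the norms are those of the coefficient sequences. We write $\mathbf 1$ for a vector of ones of the appropriate size.

**Definition 1.** *A **block** of depth $p\ge1$ and filter length $s$, with $m$ inputs and $n\le 1+\lfloor ps/m\rfloor$ outputs, computes*

$$v^{(0)}=u\in\mathbb R^m,\qquad v^{(j)}=\sigma\big(w^{(j)}v^{(j-1)}-b^{(j)}\big)\in\mathbb R^{m+js},\quad j=1,\dots,p, \tag{1.3}$$

*and returns the **samples** $v^{(p)}_m,v^{(p)}_{2m},\dots,v^{(p)}_{nm}$. It has **fixed biases** if $b^{(j)}=-\mathbf 1$ for every $j<p$. Its free parameters are then the $(s+1)p$ mask coefficients and the $n$ sampled entries of $b^{(p)}$. The other entries of $b^{(p)}$ have no effect and are set to zero.*

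*A **uniform downsampled DCNN** is a composition of $\ell$ blocks, of depths $\Delta_k$ and filter lengths $s^{[k]}$. We put $J_k=\Delta_1+\dots+\Delta_k$ and denote the output of the $k$-th block by $h^{(J_k)}(x)$.*

In [9], each bias $b^{(j)}$ with $j<p$ must be constant apart from its first $s$ and last $s$ entries. Fixed biases meet this requirement.

**Remark 1.** The formal definition in [9] retains all $1+\lfloor ps/m\rfloor$ samples, but the proof there examines only the first $n_k$ samples of block $k$. Definition 1 follows that proof by allowing surplus samples to be dropped. Some such convention is necessary, since otherwise the asserted identity $h^{(J_k)}=H^{(k)}$ can fail for reasons of dimension (Example 1 in the appendix). Section 2.2 treats networks that retain all samples.

The paper makes three contributions.

1. It proves Zhou's theorem with fixed biases, which removes the layer-by-layer construction and verification of bias vectors.
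2. It lowers the factor $8$ to the sharp factor $2$, answering the question in [9, Remark 3].
3. It gives versions in which no sample is dropped, and deduces the ridge function theorem of [9].

## 2 Main Results

Throughout, $\Omega$ is a bounded subset of $\mathbb R^d$.

### 2.1 Realizing fully-connected nets

Our main result contains [9, Theorem 2], read as in Remark 1.

**Theorem 1.** *Consider a net (1.1) and integers $s^{[k]}$ with $2\le s^{[k]}\le n_kn_{k-1}$. There is a uniform downsampled DCNN with fixed biases, filter lengths $s^{[k]}$ and block depths*

$$\Delta_k=\left\lceil\frac{n_kn_{k-1}-1}{2\lfloor s^{[k]}/2\rfloor}\right\rceil\le\left\lceil\frac{n_kn_{k-1}-1}{s^{[k]}-1}\right\rceil \tag{2.1}$$

*such that*

$$h^{(J_k)}(x)=H^{(k)}(x),\qquad x\in\Omega,\quad k=1,\dots,\ell. \tag{2.2}$$

*It has at most $\sum_k(2n_kn_{k-1}+n_k)$ free parameters, which is less than twice the number in (1.1).*

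**Remark 2.** The count in [9] charges $2s+1$ bias parameters to every layer. Even with that charge added, our network has at most $7\sum_kn_kn_{k-1}$ parameters, by (4.2) below. So the bound $8\sum_kn_kn_{k-1}$ of [9] holds under either way of counting. Example 2 shows that the factor $2$ cannot be lowered.

### 2.2 Retaining all samples

By Example 1, if no sample may be dropped, then uniformity and (2.2) cannot always hold together. Either can be kept by relaxing the other.

**Theorem 2.** *Under the assumptions of Theorem 1, each of the following is achieved by a DCNN with fixed biases that retains all samples.*

*(a) The layers of block $k$ have filter lengths at most $s^{[k]}$, not necessarily equal, and (2.1), (2.2) and the parameter bound of Theorem 1 hold.*

*(b) The network is uniform with filter lengths $s^{[k]}$, and on $\Omega$*

$$h^{(J_k)}=(H^{(k)},0,\dots,0)\in\mathbb R^{m_k},\qquad n_k\le m_k\le 2n_k.$$

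*With $m_0=d$, the depths satisfy $\Delta_k\le\lceil (n_km_{k-1}-1)/(s^{[k]}-1)\rceil$. There are at most $\sum_k(2n_km_{k-1}+m_k)$ free parameters, which is less than four times the number in (1.1).*

### 2.3 Recovering the ridge function theorem

The case of a single neuron gives [9, Theorem 1], with smaller constants.

**Theorem 3.** *Let $\Omega$ and $\xi$ lie in the closed Euclidean unit ball, let $2\le s\le d$ and $N\in\mathbb N$, and suppose $|g(t)-g(t')|\le C|t-t'|^\alpha$ on $\mathbb R$, where $C>0$ and $0<\alpha\le1$. There are coefficients $c_i$ and a uniform downsampled DCNN with two blocks, retaining all samples, such that*

$$\sup_{x\in\Omega}\Big|\sum_{i=1}^{2N+3}c_i\,h^{(J_2)}_i(x)-g(\xi\cdot x)\Big|\le CN^{-\alpha}.$$

*The first block has filter length $s$ and depth $J_1\le\lceil\frac{d-1}{s-1}\rceil$. The second is a single layer with mask $1+z+\dots+z^{4N+6}$ and a bias independent of $\xi$ and $g$. There are at most $2d+2N+5$ free parameters. Apart from units of the last layer that vanish on $\Omega$, there are at most $\frac{3d(d-1)}{s-1}+2N+5$ units.*

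Accuracy $\epsilon$ is therefore reached with $N=\lceil(C/\epsilon)^{1/\alpha}\rceil$. The remaining theorem of [9], on manifolds, is obtained there by applying the representation theorem to a net from [5]. Theorem 1 can be used in that deduction without change.

### 2.4 Comparison and discussion

Two ideas in our proof are Zhou's [8, 9]: storing the rows of a matrix in one long mask, and factoring that mask as a real polynomial. So is the general plan of keeping ReLU in its linear range between downsamplings. The difference lies in how this plan is carried out.

In [9] the masks are taken as given and the biases are fitted to them. The bias of each layer is built from running products of mask norms and the row sums of a Toeplitz matrix. Lemma 3 there checks that these vectors have the required shape and proves a formula for every hidden layer by induction. The last bias of a block is then defined in two cases.

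We fix the biases first and rescale the masks, which does not change their product. A single cube then contains all inner layers. There is no bias recursion, no shape condition to check, and no need to compute the hidden layers. Two smaller steps also disappear. The Toeplitz product identity [9, Lemma 1] becomes associativity of polynomial multiplication, and the convexity argument in the parameter count is replaced by a one-line inequality.

The closest later work that we know is by Han, Liu, Lin and Zhou [1]. Their Theorem 1 represents a layer with $m$ inputs and $n$ outputs in depth $\lceil mn/(s-1)\rceil$, for $2\le s\le m$. It already uses one scalar bias in each inner layer and a vector bias at the pooling layer. Those scalars are still parameters, chosen according to the layer being represented. T.-Y. Zhou and Huo [10] likewise use about one bias parameter per layer. Lemma 1 below shows that no such choice is needed. The representation results in [2, 4] use several channels and concern other architectures.

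Rescaling is itself a familiar device. Kidger and Lyons [3, Lemma 4.1] shrink a signal so that a neuron approximates the identity. Yang, Feng and Zhou [7] move the scale of a convolutional network into its last layer in order to estimate covering numbers. Here it is used to eliminate the inner biases as unknowns. The last mask of a block may become large, and, as in [9], no bound on the size of the parameters is claimed.

## 3 Analysis of Contracting Filter Masks

We use the fundamental theorem of algebra in its real form: every real polynomial is a product of real polynomials of degree at most two. The next lemma is the only preparation needed.

**Lemma 1.** *Let $U\subset\mathbb R^m$ be bounded, let $s\ge2$, $q=\lfloor s/2\rfloor$ and $p\ge1$, and let $W$ be a real polynomial of degree at most $2qp$. There are masks $w^{(1)},\dots,w^{(p)}$ of length $s$ and a vector $c$ such that the layers (1.3) with fixed biases satisfy*

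$$w^{(p)}v^{(p-1)}=Wu+c,\qquad u\in U.$$

*Proof.* After pairing linear factors and padding with constants, $W$ is a product of $qp$ real polynomials of degree at most two. Taking them $q$ at a time gives $W=w^{(p)}\cdots w^{(1)}$ with $\deg w^{(j)}\le 2q\le s$.

Choose $B\ge2$ with $\|u\|_\infty\le B$ on $U$. By moving scalar factors into $w^{(p)}$, we may assume that $\|w^{(j)}\|_1\le1/B$ for $j<p$.

If $j<p$ and $\|v\|_\infty\le B$, then by (1.2) all entries of $w^{(j)}v+\mathbf 1$ lie in $[0,2]$. This vector is therefore unchanged by $\sigma$, and its norm is again at most $B$. Hence $v^{(j)}=w^{(j)}v^{(j-1)}+\mathbf 1$ for all $j<p$ and $u\in U$. So on $U$ the map $u\mapsto w^{(p)}v^{(p-1)}$ is a composition of affine maps, and its linear part is multiplication by $w^{(p)}\cdots w^{(1)}=W$. □

## 4 Constructing the Networks and Proving the Theorems

### 4.1 Realizing a layer by a block

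*Proof of Theorem 1.* Fix $k$ and write $m=n_{k-1}$, $n=n_k$, $s=s^{[k]}$, $F=F^{(k)}$ and $\hat b=\hat b^{(k)}$. It suffices to find a block that computes $\sigma(Fu-\hat b)$ on the bounded set $U=H^{(k-1)}(\Omega)$, since composing these blocks gives (2.2). Put

$$W=\sum_{r=1}^n\sum_{i=1}^mF_{ri}\,z^{rm-i},\qquad q=\lfloor s/2\rfloor,\qquad p=\left\lceil\frac{mn-1}{2q}\right\rceil .$$

The exponents $rm-i$ run through $0,\dots,mn-1$ once each. Thus $\deg W\le2qp$, and

$$(Wu)_{rm}=\sum_{i=1}^mW_{rm-i}\,u_i=(Fu)_r,\qquad r=1,\dots,n. \tag{4.1}$$

Take the masks and the vector $c$ from Lemma 1. The positions $m,2m,\dots,nm$ exist in the last layer because $ps\ge mn-1$. Set $b^{(p)}_{rm}=c_{rm}+\hat b_r$. By (4.1), the $r$-th sample is $\sigma((Fu)_r-\hat b_r)$, as required. The inequality in (2.1) holds because $2q\ge s-1$.

The block has $(s+1)p+n$ free parameters, so it remains to check that

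$$(s+1)p\le 2mn. \tag{4.2}$$

For $p=1$ this follows from $s\le mn$. For $p\ge2$ we have $mn-1>2q(p-1)$, and so

$$mn\ge2q(p-1)+2=(q+1)p+(q-1)(p-2)\ge(q+1)p\ge\tfrac12(s+1)p. \qquad\square$$

**Remark 3.** The proof uses only that $\sigma$ is continuous and equals the identity on $[0,2]$. Theorem 1 therefore holds for every such activation, used in both networks. Examples are leaky ReLU and the bounded activation $\min\{\max\{t,0\},6\}$.

### 4.2 Handling the surplus samples

*Proof of Theorem 2.* (a) In the notation above, let $e=mn-1-2q(p-1)$, so that $1\le e\le2q$. Split off $q(p-1)$ factors from $W$ in turn, taking a quadratic whenever the remaining polynomial has degree at least two, and the whole remaining polynomial otherwise. What is left has degree at most $e$.

The factorization in Lemma 1 can thus be chosen with degree bounds $2q,\dots,2q,e$. Use these numbers as the filter lengths. They sum to $mn-1$, so the last layer has $m+mn-1$ entries and exactly $n$ samples. The rest of the construction is unchanged, and the number of parameters does not increase.

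(b) Suppose that $k-1$ blocks have been built. Put $m=m_{k-1}$ and $n=n_k$, and append zero columns to $F^{(k)}$ to make it $n\times m$. Since $s^{[k]}\le mn$, the construction of Section 4.1 applies on the bounded set of inputs to block $k$.

By the choice of $p$ and (4.2), we have $mn-1\le ps<2mn$. The number of samples $m_k=1+\lfloor ps/m\rfloor$ therefore lies between $n$ and $2n$. For $r>n$, every index $rm-i$ with $i\le m$ is at least $mn$, so $(Wu)_{rm}=0$. Setting $b^{(p)}_{rm}=c_{rm}$ makes these samples vanish. The block has the stated depth and at most $2mn+m_k\le4n_kn_{k-1}+2n_k$ free parameters. □

### 4.3 Interpolating ridge functions

*Proof of Theorem 3.* Apply Theorem 2(b) to the single neuron $\sigma(\xi\cdot x+1)$, which equals $\xi\cdot x+1$ on $\Omega$. This gives the first block. Its output has $m_1\in\{1,2\}$ entries, with $m_1$ depending only on $d$ and $s$, and is the polynomial $(\xi\cdot x+1)z$.

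Multiplication by $1+z+\dots+z^{4N+6}$ places $\xi\cdot x+1$ in positions $1,\dots,4N+7$. These include the first $2N+3$ sampled positions. For $i\le2N+3$, put $t_i=(i-N-2)/N$ and give the $i$-th sample the bias $1+t_i$, so that

$$h_i^{(J_2)}(x)=\sigma(\xi\cdot x-t_i).$$

Give the later samples the bias $1+1/m_1$. They vanish, because before the bias is subtracted they are at most $2$ if $m_1=1$, and zero if $m_1=2$. On the samples, this is the bias prescribed in [9, (2.5)] with $B^{(J_1)}=1/m_1$.

On $[-1,1]$ the functions $\sigma(t-t_i)$ span all continuous piecewise linear functions with knots $t_i$: the first two give the affine functions, and the others supply the changes of slope. Choose the $c_i$ to give the piecewise linear interpolant of $g$. Its value at $t$ is a convex combination of values of $g$ at points within $1/N$ of $t$, so the error is at most $CN^{-\alpha}$.

The first block has at most $2d+2$ free parameters, and there are $2N+3$ coefficients $c_i$. The first block has fewer than $\frac{d-1}{s-1}$ inner layers, each of width less than $3d$ by (4.2), and at most two outputs. Adding the $2N+3$ units of the last layer gives the stated count. □

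## Appendix

This appendix contains the two examples cited in Remarks 1 and 2. Both use $\Omega=[0,1]^d$, $n_1=1$ and $H^{(1)}(x)=\sigma(x_1)$. In a block of depth $p$ and filter length $s$, the first sample depends only on the $x_i$ with $i\ge d-ps$. It can equal $H^{(1)}$ only if

$$ps\ge d-1. \tag{A.1}$$

**Example 1.** Let $(n_0,n_1,n_2)=(4,1,3)$, $s^{[1]}=2$ and $s^{[2]}=3$, and consider a uniform network that retains all samples. By (A.1), $\Delta_1\ge2$. The first block then has $1+\lfloor2\Delta_1/4\rfloor\ge2$ outputs, so $h^{(J_1)}=H^{(1)}$ is impossible.

Reading that identity up to appended zeros does not preserve the depth bound of [9] either. That bound forces $\Delta_2=1$, so the second block has at most $1+\lfloor3/2\rfloor=2<n_2$ outputs. This is why Theorem 2(b) has a larger depth bound.

**Example 2.** Let $\ell=1$, $d\ge4$ and $s^{[1]}=d-2$. By (A.1), a uniform network needs at least two layers, hence at least $2(d-1)$ mask coefficients. The fully-connected net has $d+1$ parameters, and $2(d-1)/(d+1)\to2$ as $d\to\infty$.
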